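# Beyond Bayes-Optimality: The Limits of Inter-Metric Regret Transfer under Restricted Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

**Regret Transfer** bounds the regret of one evaluation metric by that of another. Pu, Lian and Chen (2026) prove linear transfer between AUC and NDCG when regret is measured from the ideal ranking. This paper determines how much of that guarantee survives when regret is measured from the best predictor in a hypothesis class. Transfer holds, in either direction, exactly when the class is a product of **Flag Matroids**, one for each list. Every other class has a positive **Mismatch Floor**: a predictor can be optimal for one metric and suboptimal for the other. For lists of length $n$ and VC dimension $d\ge n^6$, the smallest floor of a class that can reverse a ranking of each list is $\Theta(1)$ from AUC to NDCG, however large $d$ is. From NDCG to AUC it is $\Theta(1/n+\log n/\log d)$, and a class built from sorting networks attains this rate.

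## 1 Introduction

Ranking models are often selected with one metric and judged with another. Pu, Lian and Chen (2026) study this practice through a regret transfer function. They show that the Pairwise metric AUC and the Listwise metric NDCG have the same Bayes-optimal predictors, and that each regret is at most a multiple of the other. In their two label regimes, the multiple from NDCG to AUC is only polylogarithmic in the list length.

Their definitions allow an arbitrary hypothesis class, and limited capacity is one of their motivations. Their proofs, however, compare a predictor with the ideal ranking. A model that shares parameters across lists usually cannot rank all of them ideally, and the two metrics may favor different compromises. A counterexample for one class would leave open whether a better architecture restores the guarantee. We therefore prove lower bounds over all classes:

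- We **characterize** the classes that admit regret transfer. Agreement at zero regret, in a single direction, already forces a product of flag matroids.
- We show that finite capacity forces a **constant floor** from AUC to NDCG, unless the top item is fixed on all but finitely many lists.
- We determine the **optimal trade-off** between capacity and the floor from NDCG to AUC. The multiplicative coefficient $C$ of Pu et al. reappears as an additive term of order $\log C/\log d$.

These results answer the following question: *If a model is the best in its class for one metric, how far from the best in its class can it be for the other?* Table 1 summarizes them.

**Table 1: Mismatch Floors across Hypothesis Classes.**

| Class | AUC → NDCG | NDCG → AUC | Theorem |
|---|---|---|---|
| Product of flag matroids | $0$ | $0$ | 4.1 |
| Every other class | $>0$ | $>0$ | 4.1 |
| Best reversible class of capacity $d\ge n^6$ | $\Theta(1)$ | $\Theta\left(\frac1n+\frac{\log n}{\log d}\right)$ | 4.2, 4.3 |
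| Nontrivial scorers of finite capacity, arbitrary lists | $\ge\frac14-o(1)$ | $1-o(1)$ | 4.4 |

## 2 Related Works

### 2.1 Consistency: From All Predictors to a Hypothesis Class

Class-dependent guarantees for surrogate losses are known as $\mathcal H$-consistency (Long and Servedio, 2013; Awasthi et al., 2022). The general bounds contain *minimizability gaps*, which measure how far the class is from optimizing every input at once (see also Steinwart, 2007). For ranking, Mao et al. (2023) and Mohri and Zhong (2026) prove negative results for equicontinuous classes. Their arguments use small score differences, which neither AUC nor NDCG can see. Rudin and Wang (2018) construct a distribution on which a convex surrogate and a rank statistic select different models. Our results compare two metrics and require no continuity or parametric form.

### 2.2 Structure of Evaluation Metrics

The closest work is Pu et al. (2026, Theorems 4.3, 4.6 and 4.7). Our lower bounds use two familiar effects. Normalization changes the weights that a ranking metric gives to labels (Ravikumar et al., 2011), and reweighting changes the optimum of a misspecified model (Shimodaira, 2000).

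Gale (1968) characterized matroids by the existence of a solution that dominates all others. Gelfand and Serganova (1987) related the analogous property of flags to the edges of a polytope; see Borovik et al. (2003). The last step in our proof of Theorem 4.1 is their argument. The new part derives the edge condition from just two metrics.

The logarithmic loss in Theorem 4.3 is inspired by Ribe's (1979) nearly additive function. The martingale in its proof is a discrete analogue of stochastic localization (Eldan, 2013).

## 3 Preliminaries

### 3.1 Lists and Metric Risk

Let $\mathscr Q$ be a set of lists, such as queries or users, each with $n\ge3$ candidates. A ranking $\sigma$ gives candidate $i$ the rank $\sigma(i)\in\{1,\dots,n\}$. A predictor $f$ assigns a ranking $f_q$ to every list $q$. For a nonempty class $\mathscr F$, write $\mathscr F_q=\{f_q:f\in\mathscr F\}$, and let $\mathscr F|_T$ be its restriction to $T\subseteq\mathscr Q$.

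Put $w(r)=1/\log_2(1+r)$ and $I_s=\sum_{r\le s}w(r)$. For $y\in\{0,1\}^n$ with $n^+=s$ positives, $0<s<n$,
$$
\mathrm{AUC}(\sigma,y)=1-\frac{\sum_i y_i\sigma(i)-s(s+1)/2}{s(n-s)},\qquad
\mathrm{NDCG}(\sigma,y)=\frac{\sum_i y_iw(\sigma(i))}{I_s}.\tag{1}
$$
Both are set to $1$ when $s\in\{0,n\}$. Following Pu et al., the index $R$ denotes AUC and $L$ denotes NDCG.

An **instance** consists of a finitely supported distribution $\pi$ on $\mathscr Q$ and a label law for each list. Each law either has independent coordinates or has a fixed number of positives, which may depend on the list. We write $U_M(f)$ for the expected value of metric $M$, so its risk is $1-U_M(f)$.

### 3.2 Regret Transfer

**Definition 3.1 (Mismatch Floor).** For an instance, let $\mathrm{Regret}_M(f)=\max_{g\in\mathscr F}U_M(g)-U_M(f)$. The transfer function of Pu et al. is
$$
\Psi_{A\to B}(\varepsilon)=\sup\{\mathrm{Regret}_B(f): f\in\mathscr F,\ \mathrm{Regret}_A(f)\le\varepsilon\}.
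$$
The **mismatch floor** $\Phi_{A\to B}(\mathscr F)$ is the supremum of $\Psi_{A\to B}(0)$ over instances. We write $\bar\Phi_{A\to B}$ when only instances with $n^+\le n/2$ are allowed.

Let $\Delta_{\max}=w(1)-w(2)$ and $\Delta_{\min}=w(n-1)-w(n)$. The coefficients of Pu et al., maximized over $0<s<n$, are
$$
C_{R\to L}=\max_s\frac{\Delta_{\max}\,s(n-s)}{I_s},\qquad
C_{L\to R}=\max_s\frac{I_s}{\Delta_{\min}\,s(n-s)}.
$$
We use the standard estimates $1/\Delta_{\min}=\Theta(n\log^2n)$ and $I_m=(1+O(1/\log m))\,m/\log_2m$. They give $C_{L\to R}=\Theta(n\log n)$. Restricting to $s\le n/2$ gives $\bar C_{L\to R}=\Theta(\log^2n)$.

### 3.3 Capacity and Dominance

**Definition 3.2 (Capacity).** The **capacity** of $\mathscr F$ is the VC dimension of the comparison functions $(q,i,j)\mapsto\mathbb I(f_q(i)<f_q(j))$, where $i<j$. The class is **reversible** if every $\mathscr F_q$ contains some ranking together with its reverse.

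For example, linear scorers in a fixed dimension have finite capacity. They are reversible when the candidates of each list have distinct features.

**Definition 3.3 (Flag Matroid).** Fix an ordering $\succ$ of the candidates. A ranking $\tau$ **dominates** $\sigma$ if, for all $j$ and $k$, the top $k$ positions of $\tau$ contain at least as many of the first $j$ candidates of $\succ$ as the top $k$ positions of $\sigma$ do. A set of rankings is a **flag matroid** if, for every $\succ$, one of its members dominates all the others.

Examples include the set of all rankings and the possible outputs of any fixed sequence of optional adjacent swaps (Lemma A.2).

## 4 Main Results

### 4.1 Classes that Preserve Regret Transfer

**Theorem 4.1 (Characterization).** The following are equivalent:

1. $\Phi_{R\to L}(\mathscr F)=0$.
2. $\Phi_{L\to R}(\mathscr F)=0$.
3. Every instance satisfies $\Psi_{R\to L}(\varepsilon)\le C_{R\to L}\,\varepsilon$ and $\Psi_{L\to R}(\varepsilon)\le C_{L\to R}\,\varepsilon$ for all $\varepsilon\ge0$.
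4. Every $\mathscr F_q$ is a flag matroid, and $\mathscr F|_T=\prod_{q\in T}\mathscr F_q$ for every finite $T$.

If condition 4 fails, independent labels suffice to violate conditions 1 and 2.

Thus the bounds of Pu et al. either hold inside a class with the same coefficients or fail already at $\varepsilon=0$. The product condition says that the ranking of one list places no constraint on the ranking of another. The flag matroid condition is costly even for a single list.

**Corollary 4.1 (Size of a Class with Transfer).** Suppose that $\mathscr F$ satisfies these conditions and can rank any candidate of any list first. Then it has at least $2^{(n-1)N}$ restrictions to any $N$ lists. This bound is attained.

Both proofs are in Appendix B.1.

### 4.2 Pairwise → Listwise

A positive floor could still be negligible for large models. From AUC to NDCG, it stays bounded away from zero. Define
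$$
\rho_n=\frac{2(n-2)}{(n-1)I_2},\qquad I_2=\log_36 .
$$

**Theorem 4.2 (Capacity-Independent Floor).** Let $\mathscr F$ have finite capacity. Suppose that on infinitely many lists it can rank at least two different candidates first. Then
$$
\Phi_{R\to L}(\mathscr F)\ \ge\ \frac{|\rho_n-1|\,\Delta_{\max}^2}{16},
$$
using only lists with one or two positives.

Each $\rho_n$ is irrational and $\rho_n\to1.226\ldots$, so the bound exceeds a positive absolute constant for all $n\ge3$. Its limit is about $0.0019$, which we have not optimized. The proof is in Appendix B.2.

### 4.3 Listwise → Pairwise

In the other direction capacity does help, at a logarithmic rate.

**Theorem 4.3 (Optimal Capacity–Mismatch Trade-off).** Let $\mathscr Q$ be infinite, let $n$ be even and sufficiently large, and let $d\ge n^6$. Take infima over reversible classes of capacity at most $d$. With absolute implied constants,
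$$
\inf_{\mathscr F}\Phi_{L\to R}(\mathscr F)=\Theta\!\left(\frac1n+\frac{\log n}{\log d}\right),
$$
$$
\Omega\!\left(\frac1n+\frac{\log\log n}{\log d}\right)\le\inf_{\mathscr F}\bar\Phi_{L\to R}(\mathscr F)\le O\!\left(\frac1n+\frac{\log\log d}{\log d}\right).
$$
The classes giving the upper bounds realize every ranking of every single list. They satisfy $\Psi_{L\to R}(\varepsilon)\le C\varepsilon+\phi$, where $\phi$ is the stated upper bound and $C$ is $C_{L\to R}$ or $\bar C_{L\to R}$, respectively.

The second pair of bounds matches whenever $\log d\le(\log n)^{O(1)}$. In that range both rates equal $\Theta(\log C/\log d)$. Without a restriction on $n^+$, every reversible class of capacity polynomial in $n$ has a constant floor. The proof is in Appendices B.3 and B.4.

### 4.4 Scorers on Arbitrary Lists

The preceding theorems hold for any fixed collection of lists. The floors are much larger if lists can be assembled freely from a feature space $\mathscr X$. Let $\mathscr Q=\mathscr X^n$, and let $\mathscr F$ be induced by scoring functions on $\mathscr X$. Ties are broken by a fixed order on $\mathscr X$, and copies of a point are ordered by index.

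**Theorem 4.4 (Near-Total Mismatch).** Let $n$ be even. If $\mathscr F$ has finite capacity and can order infinitely many pairs of points both ways, then
$$
\bar\Phi_{R\to L}(\mathscr F)\ge\frac14-O\!\left(\frac1{\log n}\right),\qquad
\bar\Phi_{L\to R}(\mathscr F)\ge1-O\!\left(\frac1{\sqrt{\log n}}\right).
$$
The constants are absolute. Deterministic labels with $n^+\in\{1,n/2\}$ suffice.

For every such class, an NDCG-optimal model can therefore have AUC near $0$ while another model in the class has AUC near $1$. The proof is in Appendix B.5.

## 5 Discussion

Our lower bounds choose a distribution over lists, as is usual in query-based ranking. They are not claimed for the narrower model, used by Pu et al. to define risk, in which all candidates are drawn independently from one item distribution.

They also use more than one value of $n^+$, and some such variation is necessary. If all lists have the same $n^+$ and predictors differ only by swapping the top two candidates, then $U_R$ is an increasing affine function of $U_L$.

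The best constant in Theorem 4.2 remains open. So does the exact rate for $n^+\le n/2$ beyond quasi-polynomial capacity.

## 6 Conclusion

Regret transfer between AUC and NDCG extends to products of flag matroids and to no other hypothesis classes. Under finite capacity, the asymmetry identified by Pu et al. takes an additive form. A suitably designed class can make selection by NDCG nearly safe for AUC, with an error that falls only logarithmically in its capacity. No finite capacity gives the corresponding guarantee for selection by AUC.

## Appendix A: Auxiliary Lemmas

### A.1 Dominance

The first lemma extends the summation argument of Pu et al. to random labels.

**Lemma A.1 (Transfer under Dominance).** Consider one list, and let $\succ$ sort its candidates by decreasing $\eta_i=\Pr(y_i=1)$. If $\tau$ dominates $\sigma$, the expected gains $G_R,G_L$ from replacing $\sigma$ by $\tau$ satisfy
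$$
0\le G_L\le C_{R\to L}G_R,\qquad 0\le G_R\le C_{L\to R}G_L.
$$
If $n^+\le n/2$, then $\bar C_{L\to R}$ may be used.

*Proof.* Let $\eta^s_i=\Pr(y_i=1,\ n^+=s)$. The ordering $\succ$ sorts every $\eta^s$. This is immediate for a fixed count. For independent labels it follows from
$$
\eta^s_i-\eta^s_j=(\eta_i-\eta_j)\Pr\Big(\sum_{l\ne i,j}y_l=s-1\Big).
$$
Hence $\eta^s$ is a nonnegative combination of indicators of initial segments of $\succ$. By dominance,
$$
D_{s,k}=\sum_{\tau(i)\le k}\eta^s_i-\sum_{\sigma(i)\le k}\eta^s_i\ge0.
$$
Summation by parts in (1) gives
$$
G_R=\sum_{s,k=1}^{n-1}\frac{D_{s,k}}{s(n-s)},\qquad
G_L=\sum_{s,k=1}^{n-1}\frac{(w(k)-w(k+1))D_{s,k}}{I_s}.
$$
Since $w$ is convex, its differences lie in $[\Delta_{\min},\Delta_{\max}]$. Compare the sums term by term. ∎

**Lemma A.2 (Greedy Swaps).** Fix an initial ranking and a sequence of adjacent position pairs, each of which may be swapped or left alone. The greedy run swaps a pair exactly when it is out of order under $\succ$. Its output dominates the output of every run.

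*Proof.* Fix an initial segment of $\succ$, and let $m_r$ count its members in the top $r$ positions. A step at $(r,r+1)$ changes only $m_r$. The new value is at most $\min(m_{r-1}+1,m_{r+1})$, with equality for the greedy step. This expression is monotone in the counts, so induction applies. ∎

### A.2 Hard Targets

**Lemma A.3 (Random Targets).** Let $\mathscr F$ have capacity at most $d$, and let $|T|=N$. For $q\in T$, let $\ell_q:\mathscr F_q\to[0,1]$ be independent random functions with $\mathbb E\ell_q(\sigma)\ge\mu$ for every $\sigma$. If $\theta<\mu$ and
$$
(Nn^2)^d e^{-2N(\mu-\theta)^2}<1,
$$
then some realization satisfies $\frac1N\sum_q\ell_q(f_q)>\theta$ for all $f\in\mathscr F$.

*Proof.* Sauer's lemma bounds the size of $\mathscr F|_T$ by $(Nn^2)^d$. Apply Hoeffding's inequality and a union bound. ∎

### A.3 Reweighting

For a set $S$ of $m$ candidates, $0<m<n$, put
$$
\ell^R_S(\sigma)=1-\mathrm{AUC}(\sigma,\mathbf 1_S),\qquad \ell^L_S(\sigma)=1-\mathrm{NDCG}(\sigma,\mathbf 1_S).
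$$
Let $P_{S,s}$ choose the positives uniformly among the $s$-sets contained in $S$ if $s\le m$, and among those containing $S$ if $s\ge m$. The marginal on $S$ exceeds the marginal off $S$ by $\kappa=s/m$ or $\kappa=(n-s)/(n-m)$, respectively.

By (1), up to constants independent of $\sigma$, the two risks under $P_{S,s}$ are $\alpha\ell^R_S$ and $\beta\ell^L_S$, where
$$
\alpha=\kappa\,\frac{m(n-m)}{s(n-s)},\qquad \beta=\kappa\,\frac{I_m}{I_s}.
$$
We need four cases.

| $(m,s)$ | $\alpha$ | $\beta$ |
|---|---|---|
| $s=m$ | $1$ | $1$ |
| $(1,2)$ | $1/2$ | $\rho_n/2$ |
| $(n/2,\,1)$ | $n/(2n-2)$ | $2I_{n/2}/n$ |
| $(n/2,\,n-1)$ | $n/(2n-2)$ | $2I_{n/2}/(nI_{n-1})$ |

Fix a source metric $A$ and a target metric $B$. The *parameters* $(c,\lambda)$ of a law are defined so that its source coefficient is $c$ and its target coefficient is $c\lambda$. Given a finite $T$ and sets $S_q$, write $\ell^M(f)=(\ell^M_{S_q}(f_q))_{q\in T}$.

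**Lemma A.4 (Reweighting).** Let $x\in\mathbb R^T_{\ge0}$ be nonzero, and let $f$ minimize $\langle x,\ell^A(f)\rangle$ over $\mathscr F$. For every choice of laws $P_{S_q,s_q}$, with parameters $(c_q,\lambda_q)$, and every $\bar v\in\operatorname{conv}\ell^B(\mathscr F)$,
$$
\sum_q x_q\lambda_q\big(\ell^B_q(f)-\bar v_q\big)\le\Phi_{A\to B}\sum_q\frac{x_q}{c_q}.\tag{2}
$$
If all $s_q\le n/2$, the same holds with $\bar\Phi_{A\to B}$.

*Proof.* Let $Z=\sum_qx_q/c_q$ and $\pi_q=x_q/(c_qZ)$. Up to constants, a predictor $g$ has source risk $\langle x,\ell^A(g)\rangle/Z$ and target risk $\sum_qx_q\lambda_q\ell^B_q(g)/Z$. Thus $f$ is source-optimal, which gives (2) for $\bar v=\ell^B(g)$. Take convex combinations. ∎

*Remark:* Favorable tie-breaking among optimal predictors does not help. Mix into each law a vanishing amount of a law with the same count whose marginals strictly decrease along $f_q$. Then $f$ is the unique source optimum on the support.

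**Lemma A.5 (Gap in the Loss Values).** Let the $S_q$ be singletons, and let $(c,\lambda)$ and $(c',\lambda')$ be the parameters for $s=1$ and $s=2$. Put $v_q(f)=\ell^B_q(f)-\min_{g\in\mathscr F}\ell^B_q(g)$. Suppose that $\theta,\delta>0$ and that every $f\in\mathscr F$ satisfies
$$
\frac1{|T|}\sum_qv_q(f)>\theta,\qquad |v_q(f)-\theta|\ge\delta\quad\text{for all }q.
$$
Then, using only $n^+\in\{1,2\}$,
$$
\Phi_{A\to B}\ge\tfrac12\min(c,c')\,|\lambda-\lambda'|\,\theta\delta .
$$

*Proof.* Let $V=\operatorname{conv}v(\mathscr F)$. Call $T'\subseteq T$ feasible if some point of $V$ has all its coordinates in $T'$ at most $\theta$. The empty set is feasible and $T$ is not. Choose a minimal infeasible $T'$ and some $q_0\in T'$.

Let $\bar v$ minimize $v_{q_0}$ over $V$ subject to $v_q\le\theta$ for $q\in T'\setminus\{q_0\}$. Then $\bar v_{q_0}>\theta$. Linear programming duality gives a probability vector $x$, supported on $T'$, such that:

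- $\bar v$ minimizes $\langle x,\cdot\rangle$ over $V$;
- $\bar v_q=\theta$ whenever $q\ne q_0$ and $x_q>0$.

Some point of $V\subseteq[0,1]^T$ has $q_0$-coordinate zero. Therefore $\theta\le\langle x,\bar v\rangle\le1-x_{q_0}$.

Let $f$ minimize $\langle x,\ell^A(f)\rangle$, and put $e=v(f)-\bar v$. Then
$$
\sum_qx_qe_q\ge0,\qquad \sum_qx_q|e_q|\ge\delta(1-x_{q_0})\ge\theta\delta.
$$
It follows that $\sum_{q:e_q>0}x_qe_q\ge\theta\delta/2$.

Use the law with the larger of $\lambda,\lambda'$ where $e_q>0$, and the other law elsewhere. Inequality (2) is unchanged when the losses are shifted by constants. Its left side is at least $|\lambda-\lambda'|\theta\delta/2$, and its right side is at most $\Phi_{A\to B}/\min(c,c')$. ∎

## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 4.1 and Corollary 4.1

Assume condition 4. On the support of any instance, choose the dominating ranking in each $\mathscr F_q$. The product condition provides a predictor making all these choices. By Lemma A.1 it is optimal for both metrics, and condition 3 follows by averaging. Condition 3 implies conditions 1 and 2.

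For the converse, let $\{A,B\}=\{R,L\}$. Suppose that every $A$-optimal predictor is $B$-optimal on all instances with independent labels. Fix a finite $T$, and identify predictors with their restrictions to $T$. Define vectors in $\mathbb R^{T\times n}$ by
$$
p_R(f)_{q,i}=-f_q(i),\qquad p_L(f)_{q,i}=w(f_q(i)).
$$
For each metric these vectors are distinct and lie on a sphere, so all are vertices of their convex hull. Let $\mathcal N_M(f)$ be the cone of vectors $u$ for which $f$ maximizes $\langle u,p_M(\cdot)\rangle$. Its interior is nonempty and consists of the $u$ for which $f$ is the unique maximizer. The cone is invariant under adding a constant to all coordinates.

**I. A family of instances.** For $u>0$ and $\varepsilon>0$, give the labels independent odds $\varepsilon u_{q,i}$, and take $\pi_q\propto\prod_i(1+\varepsilon u_{q,i})$. The probability of $(q,y)$ is then proportional to $\prod_{i:y_i=1}\varepsilon u_{q,i}$. Collect the terms with one and two positives in (1). Up to an increasing affine map, $U_M(f)$ equals
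$$
\big\langle u+\varepsilon\gamma_MQ(u)+O(\varepsilon^2),\ p_M(f)\big\rangle,\qquad Q(u)_{q,i}=u_{q,i}\sum_{j\ne i}u_{q,j}.\tag{3}
$$
The error is uniform for bounded $u$. Here $\gamma_R=\frac{n-1}{2(n-2)}$ and $\gamma_L=1/I_2$. These differ because $I_2$ is irrational.

**II. The cones coincide.** Let $u>0$ lie in the interior of $\mathcal N_A(f)$. By (3), $f$ is $A$-optimal for small $\varepsilon$, and hence $B$-optimal. Letting $\varepsilon\to0$ gives $u\in\mathcal N_B(f)$. Translation and closure give $\mathcal N_A(f)\subseteq\mathcal N_B(f)$.

Conversely, an interior point of $\mathcal N_B(f)$ lies in some $\mathcal N_A(g)\subseteq\mathcal N_B(g)$, which forces $g=f$. Hence $\mathcal N_R(f)=\mathcal N_L(f)$ for all $f$.

**III. Every edge is one exchange in one list.** Let $f,g$ span an edge of $\operatorname{conv}p_R(\mathscr F)$, and put $v=p_R(f)-p_R(g)$. Let $W$ be the set of $u>0$ whose maximizers are exactly $f$ and $g$. It is a nonempty relatively open subset of $v^\perp$, and by Step II it is the same for both metrics. Thus $p_L(f)-p_L(g)$ is a nonzero multiple of $v$. The multiple is positive because the cones coincide.

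Take $u\in W$ and let $\bar\gamma=(\gamma_R+\gamma_L)/2$. Apply (3) to $u-\varepsilon\bar\gamma Q(u)$. The coefficient vector for metric $M$ becomes
$$
u+\varepsilon(\gamma_M-\bar\gamma)Q(u)+O(\varepsilon^2).
$$
If $\langle v,Q(u)\rangle\ne0$, then for small $\varepsilon$ one metric has unique optimum $f$ and the other has unique optimum $g$. This contradicts the assumption. So the polynomial $\langle v,Q(u)\rangle$ vanishes on $W$, and therefore on all of $v^\perp$.

We evaluate it at two kinds of vectors in $v^\perp$, with all unspecified coordinates zero.

- For $i\ne j$, take $u_{q,i}=v_{q,j}$ and $u_{q,j}=-v_{q,i}$. This gives $v_{q,i}v_{q,j}(v_{q,i}+v_{q,j})=0$, so any two nonzero entries in a list are opposite. The entries in a list sum to zero. Hence each list has either zero or two nonzero entries.
- Suppose that $v_{q,i}\ne0$ and $v_{q',j}\ne0$ with $q\ne q'$. Since $n\ge3$, some $k$ has $v_{q,k}=0$. Take $u_{q,i}=v_{q',j}$, $u_{q,k}=1$ and $u_{q',j}=-v_{q,i}$. Then $\langle v,Q(u)\rangle=v_{q,i}v_{q',j}\ne0$, a contradiction.

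Thus $f$ and $g$ differ by exchanging two candidates in a single list.

**IV. From edges to dominance.** Fix orderings $\succ_q$, and choose $u$ strictly decreasing along each of them. No edge is orthogonal to $u$, so $\langle u,p_R(\cdot)\rangle$ has a unique maximizer $f^*$. From any vertex $f$, there is an edge path to $f^*$ along which this objective increases. Each step exchanges two candidates and moves the $\succ_q$-earlier one up, so the new ranking dominates the old one.

Hence $f^*_q$ dominates $f_q$ for all $f$ and $q$, and every $\mathscr F_q$ is a flag matroid. Finally, given any $\sigma_q\in\mathscr F_q$, let $\succ_q$ be the order of $\sigma_q$. Only $\sigma_q$ dominates $\sigma_q$ under this ordering, so $f^*_q=\sigma_q$ for all $q\in T$. This is the product condition. ∎

*Proof of Corollary 4.1.* By the product condition, it suffices to consider one list. Each edge of its polytope changes the sign of the permutation, so there are no triangular faces.

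Join two candidates if some edge exchanges them. Along an edge path, the top candidate stays in one component of this graph. Every candidate can be first, so the graph is connected. The edge directions therefore span a space of dimension $n-1$.

Blind and Blind (1990) prove that a $D$-dimensional polytope with no triangular two-dimensional face has at least $2^D$ vertices. This gives the bound. For equality, allow optional swaps at $(n-1,n),\dots,(1,2)$, in that order, independently on each list. Any candidate can reach the top, there are at most $2^{n-1}$ outputs per list, and Lemma A.2 applies. ∎

### B.2 Proof of Theorem 4.2

Fix $0<\theta<\Delta_{\max}/2$. On each eligible list take two candidates that can be ranked first, and let $S_q$ consist of one of them, chosen uniformly. The loss $\ell^L_{S_q}$ has minimum zero and takes values in $\{0\}\cup[\Delta_{\max},1]$. For every ranking its mean is at least $\Delta_{\max}/2$.

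For large $N$, Lemma A.3 supplies targets satisfying the assumptions of Lemma A.5 with $\delta=\theta$. With AUC as the source, the two parameter pairs are $(1,1)$ and $(1/2,\rho_n)$. Therefore
$$
\Phi_{R\to L}\ge|\rho_n-1|\,\theta^2/4.
$$
Let $\theta\uparrow\Delta_{\max}/2$. ∎

### B.3 Proof of Theorem 4.3: Lower Bounds

Let $\Phi$ denote $\Phi_{L\to R}$ or $\bar\Phi_{L\to R}$. For each list, fix $\sigma_q\in\mathscr F_q$ whose reverse also lies in $\mathscr F_q$. We bound $\Phi$ below by each term separately.

**I. The term $1/n$.** Let $S_q$ be a uniformly random singleton. For every ranking, $\ell^R_{S_q}$ has mean $1/2$. Using the better of $\sigma_q$ and its reverse shows that its minimum over $\mathscr F_q$ has mean at most $\frac{n-2}{4(n-1)}\le\frac14$. The shifted loss in Lemma A.5 thus has mean at least $1/4$, and its values are multiples of $1/(n-1)$.

Put $\delta=1/(2n-2)$, and let $\theta\in[1/10,1/5]$ be an odd multiple of $\delta$. With NDCG as the source, the parameter pairs are $(1,1)$ and $(\rho_n/2,1/\rho_n)$. Lemmas A.3 and A.5 give $\Phi=\Omega(1/n)$.

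**II. The logarithmic term.** Take $N=d^2$ lists, and let $S_q$ be the top or bottom half of $\sigma_q$, chosen uniformly. The two possible AUC losses sum to $1$, and each has minimum zero. Define
$$
F(x)=\min_{g\in\mathscr F}\langle x,\ell^R(g)\rangle .
$$
By Lemma A.3, we can fix the targets so that $F(x^0)>1/4$, where $x^0$ is the uniform probability vector. Ranking the heaviest list perfectly shows that every $x\ge0$ satisfies
$$
F(x)\le\|x\|_1-\max_qx_q\le\sum_{q\ne q'}\sqrt{x_qx_{q'}}.\tag{4}
$$

We use two laws. The first has $s=n/2$ and parameters $(1,1)$. The second has parameters $(\beta,\lambda)$ with $\lambda=\alpha/\beta$, and is chosen as follows:

- Without a restriction on $n^+$, take $s=n-1$, so that $\lambda=\Theta(n)$.
- Under $n^+\le n/2$, take $s=1$, so that $\lambda=\Theta(\log n)$.

In both cases $\alpha\ge1/2$, so $1/c_q\le2\lambda_q$ in (2).

Given $x>0$, let $f$ minimize $\langle x,\ell^L(f)\rangle$. Dividing (2) by $\sqrt\lambda$ gives
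$$
\langle x',\ell^R(f)\rangle\le F(x')+2\Phi\|x'\|_1
$$
for every $x'$ of the form $x'_q=\xi_qx_q$ with $\xi_q\in\{\lambda^{1/2},\lambda^{-1/2}\}$. The same $f$ serves for all these $x'$.

Draw the $\xi_q$ independently, with $\Pr(\xi_q=\lambda^{1/2})=1/(1+\sqrt\lambda)$. Then $\mathbb E\xi_q=1$, and so
$$
F(x)\le\langle x,\ell^R(f)\rangle=\mathbb E\langle x',\ell^R(f)\rangle\le\mathbb EF(x')+2\Phi\|x\|_1.\tag{5}
$$
Apply this update $k$ times, starting from $x^0$. The expected total mass stays equal to $1$, so (5) yields
$$
\tfrac14\le\mathbb EF(x^k)+2k\Phi.
$$

For large $n$ we have $\lambda\ge256$, and hence
$$
\big(\mathbb E\sqrt{\xi_q}\big)^2=\frac{4\sqrt\lambda}{(1+\sqrt\lambda)^2}\le\lambda^{-1/4}.
$$
By (4) and independence, $\mathbb EF(x^k)\le N\lambda^{-k/4}$. Taking $k=\lceil4\log(8N)/\log\lambda\rceil$ makes this at most $1/8$. Thus
$$
\Phi\ge\frac1{16k}=\Omega\!\left(\frac{\log\lambda}{\log d}\right).\qquad\blacksquare
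$$

### B.4 Proof of Theorem 4.3: Upper Bounds

Let $C$ denote $C_{L\to R}$ or $\bar C_{L\to R}$, as appropriate.

**I. The class.** Start from a fixed default ranking. In round $j$, allow optional swaps at all pairs $(r,r+1)$ with $r\equiv j\pmod2$. The greedy run is odd–even transposition sort, which sorts every input in $n$ rounds (Knuth, 1998). Thus every ranking is reachable in $n$ rounds. One round changes the order of at most $\min(s,n-s)$ positive–negative pairs, so it changes AUC by at most $2/n$.

Fix integers $K\ge2$ and $1\le k\le n$, and put $h=\lceil n/k\rceil$. The *level* of a ranking is the least $t\in\{0,\dots,k\}$ for which it is reachable in $th$ rounds. Its *cost* is $0$ if $t=0$, and $K^t$ otherwise. Let $\mathscr F$ consist of all predictors whose total cost over $\mathscr Q$ is at most $K^{k+1}$.

This class realizes every ranking of any single list. Each member differs from the default on at most $K^k$ lists. On a shattered set, some member must reverse every default comparison. The capacity is therefore at most $K^kn^2$.

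**II. The transfer bound.** Fix an instance and $f\in\mathscr F$, and let $g\in\mathscr F$ be AUC-optimal. Let their levels be $t_q$ and $t'_q$. Define $\tilde f_q$ as the greedy output after $h\max(t_q,t'_q-1)$ rounds, for the ordering by decreasing label marginals. The predictor $\tilde f$ need not belong to $\mathscr F$.

By Lemma A.2, $\tilde f_q$ dominates $f_q$, and after $h$ more greedy rounds it dominates $g_q$. Since $2h/n\le4/k$, Lemma A.1 gives
$$
U_R(g)-U_R(f)\le\frac4k+U_R(\tilde f)-U_R(f)\le\frac4k+C\big(U_L(\tilde f)-U_L(f)\big).\tag{6}
$$

The cost of $\tilde f$ is at most $K^{k+1}+K^k$, and each list costs at most $K^k$. Suppose that $\tilde f$ exceeds the budget. Form disjoint groups of lists, each of cost in $[K^k,2K^k)$, until less than $K^k$ remains. There are more than $(K-1)/2\ge K/4$ groups, so one has probability at most $4/K$. Resetting that group to the default produces a member of $\mathscr F$.

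Whether or not a reset is needed, we obtain $U_L(\tilde f)\le\max_{\mathscr F}U_L+4/K$. Substituting into (6),
$$
\mathrm{Regret}_R(f)\le C\,\mathrm{Regret}_L(f)+\frac{4C}K+\frac4k.
$$

**III. The parameters.** Take
$$
K=\lceil C\min(n,\log_2d)\rceil,\qquad k=\min\left(n,\left\lfloor\frac{\log_2d}{2\log_2K}\right\rfloor\right).
$$
For large $n$ we have $2\le K\le n^3$, so $d\ge n^6$ gives $k\ge1$. The capacity is at most $\sqrt d\,n^2\le d$. Since $K\ge Ck$, the additive term is at most
$$
\frac8k=O\!\left(\frac1n+\frac{\log K}{\log d}\right).
$$
In general $\log K=O(\log n)$. Under $n^+\le n/2$, we have $C=O(\log^2n)$ and hence $\log K=O(\log\log d)$. ∎

### B.5 Proof of Theorem 4.4

**I. A minimal conflict.** For an oriented pair $e=(z,z')$, let $\ell_e(f)$ be $1$ if $f$ places $z'$ above $z$, and $0$ otherwise. For a finite nonempty set $T$ of such pairs, put
$$
\Gamma(T)=\max_x\min_f\langle x,\ell(f)\rangle,
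$$
where $x$ ranges over probability vectors on $T$.

Fix $0<\theta<1/2$. Take many pairs that the class can order both ways, place each in its own list, and orient them at random. Lemma A.3 gives a set with $\Gamma>\theta$. Let $T$ be a minimal subset with this property, and let $x$ attain $\Gamma(T)$.

Let $f$ minimize $\langle x,\ell(f)\rangle$, and let $E\subseteq T$ be its set of errors. Every single pair can be ordered correctly, so $\theta<x(E)<1$. Thus $E$ is a nonempty proper subset of $T$. By minimality, some $g\in\mathscr F$ satisfies
$$
\sum_{e\in E}x_e\ell_e(g)\le\theta\,x(E).
$$

Represent $e=(z,z')$ by a list with $s$ positive copies of $z$ and $n-s$ negative copies of $z'$. Its AUC risk is $\ell_e$ and its NDCG risk is $b_s\ell_e$, where
$$
b_1=1-w(n),\qquad 0<b_{n/2}\le1-\frac{(n/2)\,w(n)}{I_{n/2}}=O\!\left(\frac1{\log n}\right).
$$

**II. AUC → NDCG.** Give pair $e$ probability $x_e$, using $s=1$ on $E$ and $s=n/2$ elsewhere. Then $f$ is AUC-optimal. Comparing it with $g$,
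$$
\mathrm{Regret}_L(f)\ge b_1(1-\theta)x(E)-b_{n/2}\ge b_1\theta(1-\theta)-b_{n/2}.
$$
Letting $\theta\uparrow1/2$ gives the first bound.

**III. NDCG → AUC.** Use $s=n/2$ on $E$ and $s=1$ elsewhere, with probabilities proportional to $x_e/b_s$. Then $f$ is NDCG-optimal. The total probability $\mu$ outside $E$ is at most $b_{n/2}/(b_1\theta)$. The AUC risk of $f$ is $1-\mu$, while that of $g$ is at most $\theta+\mu$. Therefore
$$
\mathrm{Regret}_R(f)\ge1-\theta-\frac{2b_{n/2}}{b_1\theta}.
$$
Taking $\theta=1/(3\sqrt{\log_2n})$ gives the second bound. ∎
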